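# Radius Theorems for Newton's Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\bar x$ be a zero of a mapping $F=f+T$ between Banach spaces, where $f$ is continuously differentiable and $T$ is an arbitrary set-valued mapping. Let $\rho$ be the reciprocal of the modulus of strong metric regularity of $F$ there. We perturb $f$ by smooth functions that are small at $\bar x$ and whose derivatives, which may oscillate freely, are bounded by $r$. The supremum of the $r$ for which the localized Newton method always converges is shown to be exactly $\rho/3$. In particular, it is positive only for strongly metrically regular mappings. When the range space is a Hilbert space and $0<\rho<\infty$, the largest radius of uniform linear convergence among deterministic inexact Newton methods with forcing term $q$ is $\rho(1+q)/(3-q)$. Constant damping attains this value for every such $F$ if and only if the step size is at least $2/3$. For minimization over a polyhedron under the strong second-order sufficient condition, we obtain explicit radii both when the solution stays fixed and when it moves.

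**Key Words.** radius theorem, Newton method, generalized equation, strong metric regularity, inexact Newton method, optimization problem.

**AMS Subject Classification.** 49J53, 49M15, 65J15, 90C31.

## 1 Introduction

In what follows $X$ and $Y$ are real Banach spaces, $f:X\to Y$ is continuously differentiable, and $T:X\rightrightarrows Y$ is a set-valued mapping on which no condition is imposed. We put $F=f+T$ and fix a point $\bar x$ with $0\in F(\bar x)$. The closed ball of radius $a$ around $\bar x$ is denoted by $\mathbb B_a$.

The mapping $F$ is *strongly metrically regular* at $\bar x$ for $0$ if, for some $a>0$ and all $y$ near $0$, the set $F^{-1}(y)\cap\mathbb B_a$ consists of one point $s(y)$, and $s$ is Lipschitz continuous near $0$. In that case we define
$$
\rho=\rho(F)=\frac1{\operatorname{lip}(s;0)}\in(0,\infty],\qquad 
\operatorname{lip}(s;0)=\limsup_{\substack{y,y'\to0\\ y\ne y'}}\frac{\|s(y)-s(y')\|}{\|y-y'\|}.
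$$
Otherwise we set $\rho=0$.

Our subject is the perturbed problem
$$
(1)\qquad (f+h)(x)+T(x)\ni0
$$
and its Newton iteration, localized to $\mathbb B_a$:
$$
(2)\qquad (f+h)(x_k)+D(f+h)(x_k)(x_{k+1}-x_k)+T(x_{k+1})\ni0,\qquad x_{k+1}\in\mathbb B_a .
$$
The perturbations range over the class
$$
\mathcal H(r,a,\delta)=\big\{\,h\in C^1(X,Y)\ \big|\ \|h(\bar x)\|\le\delta,\ \ \|Dh(x)\|\le r\ \text{ for } x\in\mathbb B_a\big\}.
$$
Thus $\bar x$ need not solve (1), and no modulus of continuity is prescribed for $Dh$.

We say that Newton's method *tolerates* $r>0$ if every sufficiently small $a>0$ admits $\delta\in(0,a)$ with the following property. For all $h\in\mathcal H(r,a,\delta)$ and $x_0\in\mathbb B_\delta$, the iteration (2) can be continued indefinitely, whichever solutions are selected, and every resulting sequence converges to a solution of (1). The *Newton radius* $\operatorname{rad}_N$ is the supremum of the tolerated $r$, or $0$ if there is none.

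**Theorem 1** (radius theorem for Newton's method). *For any $f$, $T$ and $\bar x$ as above,*
$$
(3)\qquad \operatorname{rad}_N=\frac{\rho}{3}.
$$
*Moreover, the following hold for all sufficiently small $a$.*

(a) *If $r<\rho/3$ and $\delta$ is small, then for $h\in\mathcal H(r,a,\delta)$ and $x_0\in\mathbb B_\delta$ the sequence (2) is unique and converges superlinearly. The convergence is quadratic if $D(f+h)$ is Lipschitz continuous on $\mathbb B_a$.*

(b) *If $0<\rho/3<r$, then for every $\delta>0$ there is $h\in\mathcal H(r,a,\delta)$, with $f+h$ of class $C^\infty$, for which (1) has exactly one solution in $\mathbb B_a$ but Newton's method cycles. Specifically, the sequence (2) started at $\bar x$ is unique and has period two from the first iterate on. The same is true for all starting points in $\mathbb B_a$ outside a slab of width at most $\delta$.*

One may hope to enlarge the radius by giving up some speed. Following Dembo, Eisenstat and Steihaug [5], consider iterations that produce $x_k$ and $t_k\in T(x_k)$, with *residuals* $y_k=(f+h)(x_k)+t_k$, subject to
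$$
(4)\qquad \|(f+h)(x_k)+D(f+h)(x_k)(x_{k+1}-x_k)+t_{k+1}\|\le q\|y_k\| .
$$
An *inexact Newton method with forcing term $q$* is a deterministic rule that at each step either stops or returns $(x_{k+1},t_{k+1})\in\operatorname{gph}T$ satisfying (4). It may use $f$, $T$, $\bar x$, $a$ and the entire past, but it knows $h$ only through $h(x_j)$ and $Dh(x_j)$ for $j\le k$.

Such a method *tolerates* $r$ if every sufficiently small $a$ admits $\delta\in(0,a)$, $C>0$ and $\lambda\in(0,1)$ with the following property. Whenever $h\in\mathcal H(r,a,\delta)$, $x_0\in\mathbb B_\delta$ and $\|y_0\|\le\delta$, the method never stops, its iterates stay in $\mathbb B_a$, and $\|y_k\|\le C\lambda^k\|y_0\|$. Its *radius* is again the supremum of the tolerated $r$.

**Theorem 2** (optimal radius for a given forcing term). *Let $Y$ be a Hilbert space, $0<\rho<\infty$ and $0\le q<1$. The largest radius of an inexact Newton method with forcing term $q$ is*
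$$
(5)\qquad \frac{1+q}{3-q}\,\rho .
$$
*It is attained by replacing $D(f+h)(x_k)$ in (2) with $\gamma D(f+h)(x_k)+(1-\gamma)Df(\bar x)$, where $\gamma=(1-q)/(1+q)$.*

Section 2 contains the estimates and constructions from which both theorems are derived in Section 3. Section 4 treats damped steps, perturbations that keep the solution in place, and optimization over a polyhedron.

Radius theorems measure the smallest perturbation that destroys a given property. Their study for set-valued mappings began in [7]. In finite dimensions, $\rho$ is the radius of strong metric regularity under linear perturbations [8]; for infinite dimensions see [12]. Dontchev, Eberhard and Rockafellar [6, Theorem 9] applied this point of view to Newton's method. They obtained a lower bound for its radius in minimization over a polyhedron when the solution is held fixed, and they asked what happens to such radii when the solution moves. Theorem 10 below gives the exact radius of Newton's method in both situations.

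Local convergence under Robinson's strong regularity [16] is due to Josephy [13], and Bonnans [3] proved it under weaker hypotheses. The inequality $\ge$ in (3) is a standard contraction estimate; the same constant appears for absolute value equations in [2]. Kummer [14] gave a Lipschitz equation on the line for which Newton's method cycles. What Theorem 1 adds is that the factor $1/3$ is exact for *each* mapping, and that convergence under all these perturbations forces strong metric regularity. The converse results in [1] assume instead that Newton sequences depend on parameters in a Lipschitz manner. Our radius should also be distinguished from the radius of a ball of admissible starting points, as in [10].

## 2 Newton steps under small perturbations

We use Robinson's theorem in the following form [9, Theorem 5F.1]: if $e:X\to Y$ vanishes at $\bar x$ and is Lipschitz continuous near $\bar x$, then
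$$
(6)\qquad \rho(F+e)\ge\rho(F)-\operatorname{lip}(e;\bar x).
$$

**Lemma 3** (reduction to affine $f$). *Replacing $f$ by $f_0=f(\bar x)+Df(\bar x)(\cdot-\bar x)$ changes neither $\rho$ nor any of the radii defined above.*

**Proof.** For $\rho$, apply (6) with $e=\pm(f-f_0)$. Next, the substitution $h\mapsto h+f-f_0$ leaves (1), (2) and (4) unchanged. Given $\varepsilon>0$, both it and its inverse map $\mathcal H(r,a,\delta)$ into $\mathcal H(r+\varepsilon,a,\delta)$ when $a$ is small. $\square$

The same substitution transfers assertions (a) and (b) of Theorem 1. Accordingly, **$f$ is taken to be affine in all the proofs**. We write $\eta_k=f(x_k)+t_k\in F(x_k)$, so that $y_k=\eta_k+h(x_k)$.

Each particular method in this paper has the following form, with $\alpha\in(0,1]$ and $\gamma\in[0,1]$: find $(x_{k+1},\eta_{k+1})\in\operatorname{gph}F$ such that $x_{k+1}\in\mathbb B_a$ and
$$
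(7)\qquad \eta_{k+1}+h(x_k)+\gamma Dh(x_k)(x_{k+1}-x_k)=(1-\alpha)y_k .
$$
Newton's method is the case $\alpha=\gamma=1$. With $d_k=x_{k+1}-x_k$ and $M_k=Dh(x_k)$, equation (7) gives
$$
(8)\qquad \eta_{k+1}-\eta_k=-\alpha y_k-\gamma M_kd_k,\qquad 
y_{k+1}=(1-\alpha)y_k+h(x_{k+1})-h(x_k)-\gamma M_kd_k .
$$

**Proposition 4** (solvability of the steps). *Let $0<r<\sigma<\rho$. For all sufficiently small $a$ the following hold.*

(a) *Let $m:\mathbb B_a\to Y$ be $r$-Lipschitz with $\|m(\bar x)\|\le(\sigma-r)a$. Then $F+m$ has exactly one zero $x$ in $\mathbb B_a$. It satisfies $x=s(-m(x))$ and $(\sigma-r)\|x-\bar x\|\le\|m(\bar x)\|$. If $x'$ is the zero for a second such function $m'$, then*
$$
\sigma\|x-x'\|\le\|m(x)-m'(x')\|.
$$

(b) *There is $c_0>0$ such that, if $h\in\mathcal H(r,a,c_0)$, $x_k\in\mathbb B_a$ and $\|y_k\|\le c_0$, then (7) has a unique solution. Furthermore, (1) has a unique solution $x_h$ in $\mathbb B_a$, and*
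$$
(9)\qquad \sigma\|d_k\|\le\|\eta_{k+1}-\eta_k\|,\qquad(\sigma-r)\|x_k-x_h\|\le\|y_k\| .
$$

**Proof.** Take $a$ so small that, on the set $\|y\|\le\sigma a$, the function $s$ is $\sigma^{-1}$-Lipschitz and $F^{-1}(y)\cap\mathbb B_a=\{s(y)\}$. In (a) we have $\|m\|\le\sigma a$ on $\mathbb B_a$. Hence the zeros of $F+m$ in $\mathbb B_a$ are the fixed points of $s\circ(-m)$, which is a contraction of $\mathbb B_a$ into itself. Both estimates follow from the Lipschitz bound for $s$.

For (b), let $2c_0\le(\sigma-r)a$. Then (a) applies to $h$ and to $h-y_k$, with zeros $x_h$ and $x_k$. This gives the second estimate in (9), and also $\|x_k-\bar x\|\le2c_0/(\sigma-r)$. The affine function
$$
m(x)=h(x_k)+\gamma M_k(x-x_k)-(1-\alpha)y_k
$$
satisfies $\|m(\bar x)\|\le2c_0+2r\|x_k-\bar x\|$. So (a) applies to it as well when $c_0$ is small. This yields the unique solvability of (7) and the first estimate in (9). $\square$

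For $\alpha=1$, relations (8) and (9) give
$$
(10)\qquad \|d_k\|\le\frac{\|y_k\|}{\sigma-\gamma r},\qquad \|y_{k+1}\|\le\frac{(1+\gamma)r}{\sigma-\gamma r}\,\|y_k\| .
$$

In the opposite direction, any two points of the graph with different first components can be joined into a cycle. No regularity is needed for this.

**Proposition 5** (cycles). *Let $\alpha\in(0,1]$ and $\vartheta=(2-\alpha)/(2+\alpha)$. Let $(x_1,\eta_1),(x_2,\eta_2)\in\operatorname{gph}F$ with $x_1,x_2\in\mathbb B_a$, and put $v=\eta_2-\eta_1$. Suppose that $\ell\in X^*$ satisfies $\ell(x_2-x_1)=1$ and $\vartheta\|\ell\|\|v\|<r$. Then there is $\psi\in C^\infty(\mathbb R)$, supported in $[-3,3]$ and with $|\psi|\le2$, such that*
$$
(11)\qquad h(x)=-\eta_1+\psi\big(\ell(x-x_1)\big)\,v
$$
*has $\|Dh\|\le r$ everywhere, and each of the two points is a successor of the other in (7) with $\gamma=1$.*

**Proof.** We require
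$$
\psi(0)=-\frac{1+\vartheta}2,\qquad\psi(1)=-\frac{1-\vartheta}2,\qquad\psi'(0)=\psi'(1)=-\vartheta .
$$
Take the piecewise linear function with these two values that vanishes outside $[-2,2]$ and has breakpoints $-2,0,1,2$. Since $\vartheta\ge1/3$, its slopes are at most $\vartheta$ in absolute value. Give it slope $-\vartheta$ on very short intervals around $0$ and $1$, adjust the adjacent segments, and mollify with a narrow symmetric kernel. This produces $\psi$ with $\sup|\psi'|$ as close to $\vartheta$ as we wish, so that $\|Dh\|\le r$.

The residuals at the two points are $y_1=-\frac{1+\vartheta}2v$ and $y_2=-y_1$. Because $\alpha(1+\vartheta)=2(1-\vartheta)$,
$$
\eta_2+h(x_1)+Dh(x_1)(x_2-x_1)=y_1+(1-\vartheta)v=(1-\alpha)y_1 .
$$
The reverse step is verified in the same way, with $-v$ in place of $v$. $\square$

Finally we locate a direction in which $s$ is almost as steep as possible. The second assertion below uses the known principle that an almost maximal directional derivative forces approximate differentiability; compare [11].

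**Lemma 6** (steepest direction). *Let $0<\rho<\sigma'<\infty$. Arbitrarily close to $0$ there is a point $\eta_*$, together with a unit vector $u\in Y$ and a functional $\ell\in X^*$, such that, with $x_*=s(\eta_*)$ and $\varphi(\zeta)=\ell(s(\eta_*+\zeta)-x_*)$,*
$$
\|\ell\|<\sigma',\qquad\ell(x_*-\bar x)\ne0,\qquad\varphi(tu)=t+o(t)\quad\text{as }t\to0 .
$$
*If $Y$ is a Hilbert space and $\varepsilon\in(0,1)$ is given, one can also arrange that*
$$
(12)\qquad|\varphi(\zeta)-\langle u,\zeta\rangle|\le\varepsilon\|\zeta\|\quad\text{for all }\zeta\text{ near }0 .
$$

**Proof.** Choose $\eta\ne\eta'$ near $0$ with $\sigma'\|s(\eta')-s(\eta)\|>\|\eta'-\eta\|$. Let $u$ be the unit vector in the direction of $\eta'-\eta$, and let $\ell_0$ be a norming functional of $s(\eta')-s(\eta)$. The Lipschitz function $t\mapsto\ell_0(s(\eta+tu)-\bar x)$ has derivative greater than $1/\sigma'$ on a subset of $[0,\|\eta'-\eta\|]$ of positive measure. Its derivative vanishes almost everywhere on its zero set. So at some $t_*$ the function is nonzero and has a derivative $\kappa>1/\sigma'$. Take $\eta_*=\eta+t_*u$ and $\ell=\ell_0/\kappa$.

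For (12), put $\varepsilon'=\varepsilon/3$. By decreasing $\sigma'$ towards $\rho$ and working close enough to $0$, we can make $\varphi$ Lipschitz near $0$ with constant $1+\varepsilon'^2$. For small $\zeta\neq0$ let $t=\|\zeta\|/\varepsilon'$. Then $\|tu-\zeta\|$ is bounded both by $2t$ and by $t-\langle u,\zeta\rangle+\|\zeta\|^2/(2t)$. Therefore
$$
\varphi(\zeta)\ge\varphi(tu)-(1+\varepsilon'^2)\|tu-\zeta\|\ge\langle u,\zeta\rangle-\tfrac52\varepsilon'\|\zeta\|-o(\|\zeta\|).
$$
Comparison with $\varphi(-tu)$ gives the corresponding upper bound. $\square$

## 3 Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Let $r<\rho/3$ and choose $\sigma\in(3r,\rho)$. For $h\in\mathcal H(r,a,\delta)$ and $x_0\in\mathbb B_\delta$, the linearization of $h$ at $x_0$ has norm at most $(1+2r)\delta$ at $\bar x$. If $\delta$ is small, Proposition 4(a) gives a unique $x_1$, and $\|x_1-\bar x\|=O(\delta)$ uniformly in $h$. Hence $\|y_1\|\le2r\|x_1-x_0\|\le c_0$.

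From then on, Proposition 4(b) and (10) with $\gamma=1$ show that the iterates are unique and that the residuals contract by the factor $2r/(\sigma-r)<1$. By (9), $x_k\to x_h$. Comparing $h$ with its linearization at $x_k$ in Proposition 4(a), we get
$$
(\sigma-r)\|x_{k+1}-x_h\|\le\|h(x_h)-h(x_k)-Dh(x_k)(x_h-x_k)\| .
$$
This proves assertion (a) and the inequality $\operatorname{rad}_N\ge\rho/3$.

Conversely, suppose that $r>0$ is tolerated, with no assumption on $F$. Fix a small $a$ and the corresponding $\delta$. For a constant perturbation $h\equiv-y$ with $\|y\|\le\delta$, the iteration (2) reads $x_{k+1}\in F^{-1}(y)\cap\mathbb B_a$. This set is nonempty. It cannot contain two points, since a Newton sequence could alternate between them. Call its only element $s(y)$. The same argument applies to every smaller $a$, so $s(y)\to\bar x$ as $y\to0$.

Suppose that arbitrarily close to $0$ there are $\eta_1,\eta_2$ with
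$$
\|\eta_2-\eta_1\|<3r\|x_2-x_1\|,\qquad\text{where }x_i=s(\eta_i).
$$
By the Hahn–Banach theorem there is $\ell$ with $\ell(x_2-x_1)=1$ and $\|\ell\|=1/\|x_2-x_1\|$. Apply Proposition 5 with $\alpha=1$, so that $\vartheta=1/3$. When $\eta_1,\eta_2$ are small enough, the function (11) belongs to $\mathcal H(r,a,\delta)$ and $x_1\in\mathbb B_\delta$. Then $x_1,x_2,x_1,x_2,\dots$ is a divergent Newton sequence, a contradiction. Consequently $s$ is Lipschitz near $0$ with constant $1/(3r)$. So $F$ is strongly metrically regular and $\rho\ge3r$, which completes the proof of (3).

For assertion (b) we may decrease $r$ so that $\rho/3<r<\rho$. Apply Lemma 6 with $\sigma'=3r$. For small $t>0$, use Proposition 5 with $\alpha=1$ and
$$
\eta_1=\eta_*,\qquad\eta_2=\eta_*+tu,\qquad x_i=s(\eta_i),
$$
taking $\ell/\varphi(tu)$ as the functional. The resulting $h$ equals the constant $-\eta_1$ outside the slab $|\ell(x-x_*)|\le3\varphi(tu)$. As $t\to0$, the width of this slab tends to zero and the slab eventually misses $\bar x$.

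From any point of $\mathbb B_a$ outside the slab, the only Newton step leads to $x_1$. If $\eta_*$ and $t$ are small, then $h\in\mathcal H(r,a,\delta)$, and Proposition 4(a) applies to $h$ and to its linearizations at $x_1$ and $x_2$. Hence (1) has a unique solution in $\mathbb B_a$, and the two steps of the cycle are the only possible ones. $\square$

The same argument permits displacements of the solution of any size.

**Corollary 7** (global radius). *Let $f$ be affine and omit the localization in (2). Consider the numbers $r>0$ such that, for every $h\in C^1$ with $\|Dh\|\le r$ on $X$ and every $x_0$, all Newton sequences can be continued indefinitely and converge to a solution. If $F^{-1}$ is single-valued on all of $Y$ with least Lipschitz constant $\kappa<\infty$, their supremum is $1/(3\kappa)$. Otherwise there is no such $r$.*

**Proof.** Repeat the proofs of Proposition 4 and of (3) with $\mathbb B_a$ replaced by $X$, dropping all smallness conditions. $\square$

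*Remark 1.* The factor $1/3$ comes from oscillation of the derivative. If $D(f+h)$ is required to have a Lipschitz constant $\Lambda$ fixed in advance, the radius becomes $\rho$. Indeed, for $r<\sigma<\rho$ we then have
$$
\|y_{k+1}\|\le\frac{\Lambda\|y_k\|^2}{2(\sigma-r)^2}.
$$
For the converse, replace (11) by the affine function $-\eta_1-\ell(x-x_1)v$, for which both $x_1$ and $x_2$ solve (1).

*Remark 2.* For $\rho>0$, Theorem 1(b) shows that no selection of solutions in (2) can improve the radius. The same holds for $\rho=0$ if $X=Y$ is a Hilbert space and $F$ is maximal monotone. In that case Minty's theorem and (6) give $0<\rho(F+\varepsilon(\cdot-\bar x))\le\varepsilon$ for every $\varepsilon>0$, and Theorem 1(b) applies to this regularized mapping.

**Proof of Theorem 2.** The method described in the theorem is (7) with $\alpha=1$ and $\gamma=(1-q)/(1+q)$. It is understood to stop if the step is not uniquely defined or violates (4). Note that
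$$
\frac1{1+2\gamma}=\frac{1+q}{3-q}.
$$
Let $(1+2\gamma)r<\sigma<\rho$. By (10) the residuals contract at a uniform rate, so Proposition 4(b) applies at every step. The left side of (4) equals $(1-\gamma)\|M_kd_k\|$, which by (10) is at most $\frac{1-\gamma}{1+\gamma}\|y_k\|=q\|y_k\|$. Thus the radius of this method is at least (5).

Now suppose that some inexact Newton method with forcing term $q$ tolerates a number $r$ greater than (5). We may assume $r<\rho$. Choose $\sigma\in(r,\rho)$ and $\vartheta$ with $\frac{1+q}{3-q}<\vartheta<r/\rho$, and put
$$
\beta=\frac{1+\vartheta}{1-\vartheta},\qquad\kappa=\frac{\sigma}{\sigma-r}.
$$
Then $\beta(1-q)>2$. We can therefore choose $q'\in(q,1)$ and $\varepsilon\in(0,1/(\kappa\beta))$ such that
$$
(13)\qquad\mu:=\beta(1-q')-1>1,\qquad\frac{q+\varepsilon\kappa(1+\beta)}{1-\varepsilon\kappa\beta}\le q' .
$$

Fix a small $a$ with its constants $\delta$ and $C$, where we may assume $2\delta\le(\sigma-r)a$. Apply Lemma 6 with $\sigma'=r/\vartheta$ and this $\varepsilon$, and define
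$$
h_*(x)=-\eta_*+\vartheta\,\ell(x-x_*)u,\qquad M=-\vartheta\,\ell(\cdot)u .
$$
Here $\eta_*$ is taken so close to $0$ that $\|h_*(\bar x)\|<\delta$ and $\|x_*-\bar x\|<\delta$. Start the method at $\eta_0=\eta_*+tu$ and $x_0=s(\eta_0)$, with $t>0$ small. At each iterate, report the value $h_*(x_k)$ and the derivative $M$. The initial residual $y_0=(t+\vartheta\varphi(tu))u$ is small, nonzero and parallel to $u$.

Any finite number of these reports is correct for some $h\in\mathcal H(r,a,\delta)$. To see this, take a compactly supported $C^\infty$ function $\chi$ on $\mathbb R$ with
$$
\chi(0)=0,\qquad\chi'(0)=-2\vartheta,\qquad-2\vartheta\le\chi'\le r/\|\ell\|-\vartheta .
$$
For each distinct value of $\ell(x_j)$, add $\tau\chi(\ell(x-x_j)/\tau)u$ to $h_*$. For sufficiently small $\tau>0$ the supports are disjoint, and the sum is such an $h$. Since the method is deterministic, induction shows that our run never stops, stays in $\mathbb B_a$, and satisfies
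$$
(14)\qquad\|y_k\|\le C\|y_0\|\quad\text{for all }k .
$$

Let $\zeta_k=\eta_k-\eta_*$. For small $t$, Proposition 4(a) applies to $h_*$ and to every $h_*-y_k$. It gives
$$
x_k=s(\eta_k),\qquad y_k=\zeta_k+\vartheta\varphi(\zeta_k)u,\qquad\|\zeta_k\|\le\kappa\|y_k\| .
$$
In view of (14), we can take $t$ so small that (12) applies to all $\zeta_k$. Write $y_k=b_ku+w_k$ with $w_k\perp u$. Then
$$
|b_k-(1+\vartheta)\varphi(\zeta_k)|\le\varepsilon\kappa\|y_k\| .
$$
Condition (4) says that
$$
\|y_{k+1}-2\vartheta(\varphi(\zeta_{k+1})-\varphi(\zeta_k))u\|\le q\|y_k\|.
$$
Since $2\vartheta/(1+\vartheta)=1-1/\beta$, the vector $e_k=y_{k+1}-(1-1/\beta)(b_{k+1}-b_k)u$ satisfies
$$
\|e_k\|\le q\|y_k\|+\varepsilon\kappa\big(\|y_k\|+\|y_{k+1}\|\big).
$$
With $\xi_k=\langle u,e_k\rangle$ we have
$$
b_{k+1}=\beta\xi_k-(\beta-1)b_k,\qquad\|w_{k+1}\|^2=\|e_k\|^2-\xi_k^2 .
$$
In particular $\|y_{k+1}\|\le\beta(\|e_k\|+\|y_k\|)$, so (13) yields $\|e_k\|\le q'\|y_k\|$.

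It remains to show that the method cannot use the directions orthogonal to $u$ to prevent growth. Set
$$
\nu=\beta\mu/q',\qquad V_k=b_k^2-\nu\|w_k\|^2 .
$$
Because $\beta^2+\nu=\beta(\beta-1)/q'$,
$$
\min_{\xi\in\mathbb R}\big[(\beta\xi-(\beta-1)b_k)^2+\nu\xi^2\big]=\frac{\nu(\beta-1)^2}{\beta^2+\nu}\,b_k^2=\mu(\beta-1)b_k^2 .
$$
It follows that
$$
V_{k+1}\ge\mu(\beta-1)b_k^2-\nu q'^2\big(b_k^2+\|w_k\|^2\big)=\mu^2b_k^2-\nu q'^2\|w_k\|^2\ge\mu^2V_k .
$$
Now $V_0=\|y_0\|^2>0$ and $V_k\le\|y_k\|^2$. Hence $\|y_k\|\ge\mu^k\|y_0\|$, which contradicts (14). $\square$

## 4 Applications

We begin with the usual remedy for cycling, which is to shorten the step. The *damped Newton method* with step size $\alpha\in(0,1]$ finds $x_{k+1}\in\mathbb B_a$ and $t_{k+1}\in T(x_{k+1})$ with
$$
(15)\qquad(f+h)(x_k)+D(f+h)(x_k)(x_{k+1}-x_k)+t_{k+1}=(1-\alpha)y_k .
$$
For $T=0$ this multiplies the Newton step by $\alpha$. In general it is a fixed step along a Newton path of the kind used by Ralph [15]. It has forcing term $q=1-\alpha$, for which (5) equals $\rho(2-\alpha)/(2+\alpha)$.

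**Theorem 8** (radius theorem for damped steps). *Let $Y$ be a Hilbert space and $0<\rho<\infty$. The radius $\operatorname{rad}_\alpha$ of the method (15) satisfies*
$$
\operatorname{rad}_\alpha=\frac{2-\alpha}{2+\alpha}\,\rho\qquad\text{if }\ \tfrac23\le\alpha\le1,
$$
$$
\sqrt{\frac{1-\alpha}{2-\alpha}}\;\rho\ \le\ \operatorname{rad}_\alpha\ \le\ \frac{2-\alpha}{2+\alpha}\,\rho\qquad\text{if }\ 0<\alpha<\tfrac23 .
$$
*For $\alpha<2/3$ the lower bound is strictly smaller than the upper bound, and it is attained when $f$ is the identity on $\mathbb R^2$ and $T=0$.*

**Proof.** The upper bounds follow from Theorem 2. Put $\vartheta_0=(2-\alpha)/(2+\alpha)$. The identity
$$
(2-\alpha)^3-(1-\alpha)(2+\alpha)^2=(2-3\alpha)^2
$$
shows that $\sqrt{(1-\alpha)/(2-\alpha)}\le\vartheta_0$, with equality only for $\alpha=2/3$.

Let $r$ be smaller than the asserted lower bound. Choose $\sigma<\rho$ so that $\vartheta=r/\sigma$ is smaller than the coefficient of $\rho$ in that bound. Put $z=-(\eta_{k+1}-\eta_k)/\alpha$. By (8) and (9),
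$$
\|y_k-z\|\le\vartheta\|z\|,\qquad\|y_{k+1}\|\le\|y_k-\alpha z\|+\alpha\vartheta\|z\| .
$$
If $y_k=0$, then $y_{k+1}=0$. Otherwise, by homogeneity of these inequalities, we may assume $\|y_k\|=1$. Then $\tau=\|z\|$ lies in $J=[0,1/(1-\vartheta)]$, and $\alpha\vartheta\tau<1$ because $\vartheta<\vartheta_0$. In a Hilbert space,
$$
(16)\qquad\|y_k-\alpha z\|^2=1-\alpha+\alpha\|y_k-z\|^2-\alpha(1-\alpha)\tau^2\le(1-\alpha\vartheta\tau)^2-\alpha Q_\vartheta(\tau),
$$
where
$$
Q_\vartheta(\tau)=1-2\vartheta\tau+(1-\alpha)(1-\vartheta^2)\tau^2 .
$$
If $\alpha<2/3$, the discriminant of $Q_\vartheta$ is negative. If $\alpha\ge2/3$, then on $J$
$$
Q_\vartheta(\tau)\ge Q_{\vartheta_0}(\tau)=\Big(1-\frac{2\alpha\tau}{2+\alpha}\Big)\Big(1-\frac{4(1-\alpha)\tau}{2+\alpha}\Big)>0,
$$
since $\tau<(2+\alpha)/(2\alpha)$ and $4(1-\alpha)\le2\alpha$. In both cases $c=\min_JQ_\vartheta$ is positive, and (16) gives $\|y_{k+1}\|\le(1-\alpha c/2)\|y_k\|$. Together with Proposition 4(b), this shows that $r$ is tolerated.

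For the last assertion, identify $\mathbb R^2$ with $\mathbb C$. Let $\alpha<2/3$ and $\sqrt{(1-\alpha)/(2-\alpha)}<\vartheta<1$. Then $\vartheta>1/2$, so there is $\omega_1\in\mathbb C$ with $|\omega_1|=|1+\omega_1|=\vartheta$. For $y_k=1$ and $z=1/(1+\omega_1)$, equality holds in (16) with $\tau=1/\vartheta$. Since $Q_\vartheta(1/\vartheta)<0$, we get $|1-\alpha z|>1-\alpha$. Choose $\omega_2$ with $|\omega_2|=\vartheta$ so that $\Gamma=1-\alpha z(1+\omega_2)$ has modulus
$$
|\Gamma|=|1-\alpha z|+\alpha>1 .
$$
If $h(x_k)=\omega_2x_k$ and $Dh(x_k)=\omega_1$, then (15) gives $x_{k+1}=\Gamma x_k$. For any $N$ and $x_0\ne0$, these data are realized along the first $N$ steps by
$$
h(x)=\omega_2x+\sum_{k=0}^N\chi(|x-x_k|)(\omega_1-\omega_2)(x-x_k).
$$
Here $\chi$ is a smooth cutoff with values in $[0,1]$ that equals $1$ near $0$, has very small support, and satisfies $|t\chi'(t)|\le\varepsilon$. Such cutoffs exist because $1/t$ is not integrable at $0$. We have $h(0)=0$ and $\|Dh\|\le\vartheta+2\varepsilon$, while $\|y_N\|=|\Gamma|^N\|y_0\|$. As $x_0$ and $\varepsilon$ can be arbitrarily small and $N$ arbitrarily large, no $r>\vartheta$ is tolerated. $\square$

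Thus, for the identity in the plane, no constant step size raises the radius to $\rho/\sqrt2$, although the optimal value (5) tends to $\rho$ as $q\to1$. We do not determine $\operatorname{rad}_\alpha$ for general $F$ when $\alpha<2/3$.

Next we turn to the setting of [6], in which $\bar x$ remains a solution and the neighborhood of starting points may depend on $h$. Call (2) *locally convergent to $\bar x$* if, for every sufficiently small $a$, all sequences starting close enough to $\bar x$ can be continued indefinitely and converge to $\bar x$. The governing quantity is now the radius of strong metric subregularity [8], and the lower bound below follows the argument of Bonnans [3].

**Theorem 9** (radius theorem for a fixed solution). *Let $X$ and $Y$ be finite-dimensional Euclidean spaces and $\rho>0$. Then*
$$
\inf_{h\in C^1,\ h(\bar x)=0}\big\{\|Dh(\bar x)\|\ \big|\ (2)\text{ is not locally convergent to }\bar x\big\}=\rho_0,
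$$
*where $1/\rho_0=\limsup_{y\to0,\,y\neq0}\|s(y)-\bar x\|/\|y\|$. For $\|Dh(\bar x)\|<\rho_0$ the convergence is superlinear, and it is quadratic if $D(f+h)$ is Lipschitz continuous near $\bar x$.*

**Proof.** Let $\|Dh(\bar x)\|<r<\sigma<\rho_0$. Take $a$ so small that $\|Dh\|\le r$ on $\mathbb B_a$ and that the linearization $m$ of $h$ at any $x_k\in\mathbb B_a$ satisfies $\|m(\bar x)\|\le\frac12(\sigma-r)\|x_k-\bar x\|$. We may also assume that, on the set $\|y\|\le\sigma a$, the function $s$ is continuous, $\sigma\|s(y)-\bar x\|\le\|y\|$, and $F^{-1}(y)\cap\mathbb B_a=\{s(y)\}$.

Then $s\circ(-m)$ maps $\mathbb B_a$ into itself, so (2) is solvable by Brouwer's theorem. Every solution satisfies
$$
(\sigma-r)\|x_{k+1}-\bar x\|\le\|m(\bar x)\|=\|h(x_k)+Dh(x_k)(\bar x-x_k)\| .
$$
This gives convergence at the stated rates.

Now let $\rho_0<\infty$. Choose $\eta_j\to0$ and $x_j=s(\eta_j)$ so that, with $\tau_j=\|x_j-\bar x\|$,
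$$
0<\tau_{j+1}<\tau_j/3,\qquad(x_j-\bar x)/\tau_j\to u,\qquad\eta_j/\tau_j\to v,\qquad\|v\|=\rho_0 .
$$
Put $B=-\langle u,\cdot\rangle v$ and $e_j=-\eta_j-B(x_j-\bar x)$, so that $e_j=o(\tau_j)$. Let $\chi$ be a smooth function supported in the unit ball with $\chi(0)=1$, and define
$$
h(x)=B(x-\bar x)+\sum_j\chi\big(2(x-x_j)/\tau_j\big)e_j .
$$
The terms of the sum have disjoint supports, so $h$ is of class $C^1$ with $h(\bar x)=0$ and $Dh(\bar x)=B$. Each $x_j$ solves (1), and therefore generates a constant Newton sequence that does not converge to $\bar x$. $\square$

Lastly, consider the problem
$$
(17)\qquad\text{minimize } g(x)+p(x)\ \text{ over } x\in P,
$$
where $P\subset\mathbb R^n$ is a convex polyhedron, $g$ is a $C^2$ function, and $p$ is a $C^2$ perturbation. Here $f=\nabla g$, $T$ is the normal cone mapping $N_P$, and $h=\nabla p$. Iteration (2) is then sequential quadratic programming.

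Let $\bar x$ be a critical point for $p=0$ and let $A=\nabla^2g(\bar x)$. Let $K$ be the critical cone, consisting of the vectors tangent to $P$ at $\bar x$ and orthogonal to $\nabla g(\bar x)$. Assume $K\ne\{0\}$, put $L=K-K$, and define
$$
\lambda_K=\min_{u\in K,\ \|u\|=1}\langle u,Au\rangle,\qquad\lambda_L=\min_{u\in L,\ \|u\|=1}\langle u,Au\rangle .
$$
The strong second-order sufficient condition is $\lambda_L>0$.

**Theorem 10** (radius theorem for minimization). *Let $\lambda_L>0$, and admit only perturbations of the form $h=\nabla p$. Then:*

(a) *the radius for a fixed solution, in the sense of Theorem 9, is $\lambda_K$;*

(b) *the Newton radius is $\lambda_L/3$, and beyond it the iteration started at $\bar x$ can be made to cycle;*

(c) *for every $\alpha\in(0,1]$, the radius of the damped method is $\lambda_L(2-\alpha)/(2+\alpha)$.*

**Proof.** The substitution in Lemma 3 preserves gradients, so we may take $g$ quadratic and $\bar x=0$. By the reduction lemma [9, Lemma 2E.4], the graphs of $F$ and $A+N_K$ coincide near $(0,0)$. The latter mapping is the subdifferential of the function $\phi$ that equals $\frac12\langle x,Ax\rangle$ on $K$ and $\infty$ elsewhere. This function is strongly convex with modulus $\lambda_L$, so $\rho\ge\lambda_L$.

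(a) If $\eta\in Ax+N_K(x)$, then $\langle\eta,x\rangle=\langle x,Ax\rangle\ge\lambda_K\|x\|^2$. Hence $\rho_0\ge\lambda_K$, and Theorem 9 gives the lower bound. A unit vector $u$ attaining $\lambda_K$ minimizes $\langle x,Ax\rangle-\lambda_K\|x\|^2$ over $K$. So for $p=-\frac12\lambda_K\|\cdot\|^2$, all points $tu$ with small $t>0$ are critical in (17), and local convergence to $0$ fails.

(b) Theorem 1 gives the lower bound. Let $u\in L$ attain $\lambda_L$, so that $w=Au-\lambda_Lu$ lies in $L^\perp$. Choose a small $x_1$ in the relative interior of $K$ with $\langle u,x_1\rangle\ne0$. For small $t>0$ put
$$
x_2=x_1+tu,\qquad\eta_1=Ax_1,\qquad\eta_2=Ax_2-tw .
$$
Both pairs $(x_i,\eta_i)$ lie in $\operatorname{gph}F$, and $v=\eta_2-\eta_1=t\lambda_Lu$. With $\ell=\langle u,\cdot\rangle/t$, the function (11) is a gradient and $\|\ell\|\|v\|=\lambda_L$. Proposition 5 now gives the upper bounds in both (b) and (c). For small $t$ the function (11) equals $-\eta_1$ near $0$, so Newton's method started at $0$ enters the cycle.

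(c) It remains to prove the lower bound. Let $r<\lambda_L(2-\alpha)/(2+\alpha)$, which means that
$$
c=\frac{\lambda_L-r}{\alpha}-\frac{\lambda_L+r}2>0 .
$$
Put $\Psi=\phi+p$. Strong convexity of $\phi$ and the bound on $\nabla^2p$ give
$$
\Psi(x_{k+1})-\Psi(x_k)\le\langle y_k+\eta_{k+1}-\eta_k,d_k\rangle-\frac{\lambda_L-r}2\|d_k\|^2 .
$$
Eliminate $y_k$ by the first equation in (8), and use $\langle\eta_{k+1}-\eta_k,d_k\rangle\ge\lambda_L\|d_k\|^2$. The right side is then at most $-c\|d_k\|^2$. By the second equation in (8) and convexity of the squared norm,
$$
\|y_{k+1}\|^2\le(1-\alpha)\|y_k\|^2+\frac{4r^2}{\alpha}\|d_k\|^2 .
$$
Consequently
$$
W_k=\|y_k\|^2+\frac{4r^2}{\alpha c}\Big(\Psi(x_k)-\min_{\mathbb B_a}\Psi\Big)
$$
satisfies $W_{k+1}\le W_k-\alpha\|y_k\|^2$.

On $\mathbb B_a$ the function $\Psi$ is strongly convex with modulus $\lambda_L-r$, and $y_k$ is a subgradient at $x_k$. Hence $\|y_k\|^2\le W_k\le C'\|y_k\|^2$, with $C'$ independent of $p$. Thus $W_k$ decreases geometrically at a uniform rate. For small $\delta$ the residuals stay below $c_0$, so Proposition 4(b) applies at every step, and $r$ is tolerated. $\square$

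The lower bound stated in [6, Theorem 9] is $\lambda_L$. To compare with it, we require $\nabla p(\bar x)=0$, which keeps the critical cone unchanged, and Lipschitz continuity of the Hessians, which gives the quadratic rate. Under these conventions the exact radius is $\lambda_K$. It can be far larger than $\lambda_L$: for $K=\mathbb R^2_+$ and
$$
A=\begin{pmatrix}1&1-\varepsilon\\1-\varepsilon&1\end{pmatrix},\qquad0<\varepsilon<1,
$$
the radius for a fixed solution is $1$, the bound of [6] is $\varepsilon$, and the Newton radius is $\varepsilon/3$.
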